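# On the Classification of Adversarial Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which assumptions on the losses make a bandit problem learnable against an adversary? Foster, Rakhlin, Sekhari and Sridharan (2022) showed that the answer is governed by the convex hull of the model class. We determine what this criterion allows for every class of continuous losses that is closed under affine changes of the decision variable. Regret $\mathrm{poly}(d)\,T^{1-c}$ is achievable on all $d$-dimensional convex domains if and only if the losses are all convex or all polynomials of bounded degree. Every other class is hard, even with exact feedback and $d^{0.99}$ bits of arbitrary side information per round. We also show that every nonconvex class of degree $k$ has minimax regret $\widetilde\Theta(d^{(k+1)/2}\sqrt T)$ at long horizons. Finally, a nonconvex equicontinuous class needs exponentially many rounds at some fixed accuracy exactly when its convex hull fails to have unique continuation along line segments.

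## 1 Introduction

A learner with many decisions must assume some structure in order to generalize across them. In stochastic environments many assumptions are known to work, including generalized linear models with any well-conditioned link. In adversarial environments, guarantees that are polynomial in the dimension come mainly from two sources: linear bandits, possibly after a feature expansion, and convex bandits.

Foster et al. (2022) explained why the adversarial setting is more demanding. An adversary can simulate any mixture of models, and the optimal regret is controlled by the Decision-Estimation Coefficient (DEC) of the convex hull of the model class. Linear and convex losses are closed under mixtures, so they are unaffected. This leaves open which other classes have a tractable convex hull. Is the short list of adversarial successes a limitation of current techniques, or is it complete?

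**Contributions.** We show that the list is complete among assumptions that do not depend on a choice of coordinates.

1. Convex losses and polynomials of bounded degree are the only tractable classes. This remains true under much richer feedback.
2. For nonconvex polynomial classes, the degree alone determines the minimax rate, up to logarithmic factors.
3. The remaining equicontinuous classes are either subexponentially or exponentially hard, according to whether they are quasianalytic.

### 1.1 Problem Setting

A *domain* is a nonempty compact convex subset of a Euclidean space.

**Definition 1.1.** A *loss family* $\mathcal F$ assigns to each domain $K$ a nonempty set $\mathcal F(K)$ of continuous functions $K\to[0,1]$, such that $f\circ A\in\mathcal F(K')$ whenever $f\in\mathcal F(K)$ and $A:K'\to K$ is affine.

Convex, quasiconvex and degree-$k$ losses are examples. Any collection of functions $g_i$ *generates* the family of all $g_i\circ A$. A single univariate $g$ generates a generalized linear model.

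We use the structured bandit protocol of Foster et al. (2022, Section 4.1), written with losses. The learner knows $K$ and $\mathcal F(K)$. In each round $t=1,\dots,T$:

1. The learner selects a distribution $p_t$ on $K$. The adversary, who sees the past, selects a model whose mean loss $f_t$ lies in $\mathcal F(K)$.
2. The learner draws $x_t\sim p_t$ and observes a $[0,1]$-valued loss with mean $f_t(x_t)$.

The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E_{x\sim p_t}f_t(x)-\min_{x\in K}\sum_{t=1}^Tf_t(x).$$
Let $\mathfrak M(d,T)$ be the supremum of the minimax expected regret over domains of dimension at most $d$. The *learning horizon* $T(d,\varepsilon)$ is the least $T$ with $\mathfrak M(d,T)\le\varepsilon T$.

### 1.2 Overview of Results

Let $\overline{\mathcal F}(K)$ be the closed convex hull of $\mathcal F(K)$ in the supremum norm. This is again a loss family. We use four properties.

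- $\mathcal F$ is *convex* if all its members are convex functions.
- The *degree* of $\mathcal F$ is the least $k$ such that all its members are polynomials of degree at most $k$. It is infinite if there is no such $k$.
- $\mathcal F$ is *equicontinuous* if $\mathcal F([0,1])$ is. Every finitely generated family is equicontinuous.
- $\mathcal F$ is *quasianalytic* if any two functions in $\overline{\mathcal F}([0,1])$ that agree on an interval are identical.

**Theorem (informal).** *Every equicontinuous loss family falls in exactly one row below. Equicontinuity is needed only for the upper bound in the third row.*

| Family | Minimax behavior |
|---|---|
| Convex | Regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ |
| Nonconvex, degree $k<\infty$ | Regret $\widetilde\Theta(d^{(k+1)/2}\sqrt T)$ at long horizons |
| Nonconvex, infinite degree, quasianalytic | Horizon $e^{o(d)}$ at every fixed accuracy, but for each $k$ at least $d^k$ at some accuracy |
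| Nonconvex, not quasianalytic | Linear regret for $e^{\Omega(d)}$ rounds |

**Our techniques.** The lower bounds must start from almost no information about $\mathcal F$. Moreover, the adversary can take positive mixtures of losses but cannot subtract them. Two tools deal with this.

First, a single nonconvex loss yields a mixture that pushes the minimum onto all vertices of a high-dimensional polytope at once. Its cost does not depend on the dimension, and it lets us plant an optimum at any vertex.

Second, any failure of unique continuation yields a positive mixture that equals a polynomial minus a localized bump. This step uses Beurling's theorem. In high dimension the polynomial can be cancelled exactly, so only the bump reveals the optimum.

### 1.3 Organization

Section 2 states the upper bounds, the lower bounds and the classification. Section 3 relates the convexified DEC to unique continuation. Sections 4–6 give examples, related work and open questions. Proofs are in the appendix.

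**Additional notation.** We write $I=[-1,1]$, $\Delta_n$ for the simplex on $n$ points, and $|\cdot|$ for the Euclidean norm. Constants may depend on $\mathcal F$ and $k$, but never on $d$ or $T$. Tildes hide powers of $\log(dT)$.

## 2 Main Results

### 2.1 Upper Bounds

Define the *continuation modulus*
$$\omega(\delta,\varepsilon)=\inf\Big\{\max_{[0,\delta]}|f-f'|\;:\;f,f'\in\overline{\mathcal F}([0,1]),\ |f(1)-f'(1)|\ge\varepsilon\Big\},$$
with $\inf\emptyset=1$.

**Theorem 2.1.** *Let $\mathcal F$ be a loss family and $T\ge2$.*

*(a) If $\mathcal F$ is convex, then $\mathfrak M(d,T)=\widetilde O(d^{5/2}\sqrt T)$.*

*(b) If $\mathcal F$ has degree $k<\infty$, then $\mathfrak M(d,T)=O\big(\sqrt{d^{k+1}T\log(dT)}\big)$.*

*(c) If $\mathcal F$ is equicontinuous and quasianalytic, then for all $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$ we have $\omega(\delta,\varepsilon)>0$ and*
$$\mathfrak M(d,T)\le4\varepsilon T+C_\varepsilon\,\frac{e^{4\delta d}\,d\log(dT)}{\omega(\delta,\varepsilon)^2}.$$
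*In particular, $T(d,\varepsilon)=e^{o(d)}$ for every fixed $\varepsilon$.*

Parts (a) and (b) follow from known results. The main content of the paper is that nothing else is possible.

### 2.2 Lower Bounds

Our first lower bound permits stronger feedback. A learner has *$B$ bits of side information* if, in each round, it chooses any measurable map $\mathcal F(K)\to\{0,1\}^B$ and sees its value at $f_t$. This covers quantized multi-point queries and quantized directional derivatives.

**Theorem 2.2.** *Let $\mathcal F$ be nonconvex, with degree at least $k$ (possibly infinite). There is $c>0$ such that for all large $d$ and all $T,B\ge1$, every learner on a certain product of $k$ simplices of dimension at most $d$ has worst-case expected regret at least*
$$c\min\Big\{T,\ \sqrt{(d/B)^k\,T}\Big\}.$$
*This holds against i.i.d. adversaries, even if the learner sees $f_t(x_t)$ exactly and has $B$ bits of side information.*

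For polynomial families this leaves a gap of $\sqrt d$, which a different domain closes.

**Theorem 2.3.** *Let $\mathcal F$ be nonconvex, with degree $k<\infty$. There are $c,C>0$ such that for all large $d$ and all $T\ge Cd^{4k}$,*
$$\mathfrak M(d,T)\ge c\sqrt{d^{k+1}T/\log T}.$$

The last lower bound is the converse to Theorem 2.1(c).

**Theorem 2.4.** *Let $\mathcal F$ be neither convex nor quasianalytic. There is $c>0$ such that the minimax regret on $[-1,1]^d$ is at least $cT$ for all $T\le\frac12e^{d/8}$.*

**Why are convex losses exempt?** Mixtures of convex losses can also hide a perturbation at a vertex. However, the part of the loss shared by all instances then has its minimum in the interior, and the learner can ignore the perturbation. One short concave arc, anywhere in the family, removes this option.

### 2.3 Classification and Comparison to the Stochastic Setting

**Theorem 2.5.** *For every loss family, the following are equivalent.*

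1. *$\mathfrak M(d,T)=\widetilde O(\mathrm{poly}(d)\sqrt T)$.*
2. *There is $C$ such that, for each fixed $\varepsilon>0$, $T(d,\varepsilon)=O(d^C)$ as $d\to\infty$.*
3. *$\mathcal F$ is convex or has finite degree.*

*For an equicontinuous family, $T(d,\varepsilon)=e^{o(d)}$ for all $\varepsilon>0$ if and only if $\mathcal F$ is convex or quasianalytic.*

**Proof.** Theorem 2.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. If 3 fails, Theorem 2.2 provides, for each $k$, an accuracy $\varepsilon_k$ with $T(d,\varepsilon_k)>d^k$ for large $d$. Hence 2 fails. The last assertion follows from Theorems 2.1 and 2.4. ∎

Thus any bound $\mathrm{poly}(d)T^{1-c}$ forces the family to be convex or polynomial, and can then be improved to a $\sqrt T$ rate.

The stochastic setting is different. Every continuously differentiable link with positive derivative admits regret $\widetilde O(d\sqrt T)$ (Filippi et al., 2010). Such links occur in all four rows of the table, so the price of adversarial outcomes ranges from polynomial to exponential within this one model.

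## 3 Connections Between Complexity Measures

For a model class $\mathcal M$ on a finite decision set $\Pi$, with mean losses $f^M$, the DEC is
$$\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\inf_{p}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[f^M(\pi)-\min_\Pi f^M-\gamma D_{\mathsf H}^2\big(M(\pi),\bar M(\pi)\big)\Big],$$
where $D^2_{\mathsf H}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

The one-dimensional quantity $\omega$ bounds the convexified DEC on every domain. Let $\star$ be the decision that draws a uniform point of $K$ and observes that point and its loss.

**Proposition 3.1.** *Let $\dim K\le d$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$ and $\omega=\omega(\delta,\varepsilon)>0$. Let $\mathcal M$ be the model class induced by $\mathcal F(K)$ on a nonempty finite subset of $K$ together with $\star$. Then*
$$\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\le3\varepsilon\qquad\text{for }\gamma=e^{4\delta d}/(\varepsilon\omega^2).$$

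The converse is harder. Two mixtures that agree on an interval have a difference that is invisible there, but each mixture alone may still reveal the hidden direction. The next result reduces this visible part to a polynomial.

**Proposition 3.2.** *If $\mathcal F$ is not quasianalytic, then $\overline{\mathcal F}(I)$ contains a function $P-z$, where $P$ is a polynomial, $z=0$ on $[-1,1/2]$, and $z(1)=1$.*

## 4 Examples

**Example 4.1 (Analytic losses).** Suppose $\mathcal F$ is generated by finitely many functions, each holomorphic near its domain. Logistic and probit links and fixed networks with tanh activations are of this kind. Unless the generators are all convex or all polynomials, no regret bound $\mathrm{poly}(d)T^{1-c}$ exists.

These families are quasianalytic, because all members of $\overline{\mathcal F}([0,1])$ are holomorphic and uniformly bounded on a common complex neighborhood. By compactness, there is $r=r(\varepsilon)$ such that every difference of size at least $\varepsilon$ has a Taylor coefficient at $0$, of order at most $r$, that is bounded away from zero. Hence $\omega(\delta,\varepsilon)\ge c_\varepsilon\delta^r$ for small $\delta$. Taking $\delta=1/d$ shows that the horizon is polynomial in $d$ at each fixed accuracy. Outside the convex and polynomial cases, its exponent necessarily diverges as $\varepsilon\to0$.

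**Example 4.2 (Losses with an affine piece).** Suppose some $f\in\mathcal F(I)$ is affine on a subinterval but not on all of $I$. Then $\mathcal F$ is not quasianalytic.

If the affine piece is constant, compare $f$ with that constant. Otherwise, mixtures of the affine piece, its reflection and its endpoint values give all affine functions near some constant $c$. For small $\lambda$, the mixture $(1-\lambda)c+\lambda f$ agrees on an interval with one of them.

Consequently, every nonconvex ReLU network generates an exponentially hard family. So does every nonconvex link with an affine piece, however well conditioned it is.

**Example 4.3 (Relaxations of convexity).** The family of all convex losses is not quasianalytic. Therefore *every* strictly larger family suffers linear regret for exponentially many rounds. This includes quasiconvex losses, and also the family generated by the convex losses together with any one nonconvex function.

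## 5 Related Work

**General complexity measures.** The DEC was introduced by Foster et al. (2021). We take both the mixture adversary and the convexified upper bound from Foster et al. (2022). Lattimore (2022), Chen and Rakhlin (2025), and Hanneke and Wang (2026) give further general characterizations. These works express regret or learnability through a complexity measure. We identify the classes for which such a measure can be polynomial in the dimension.

**Upper bounds.** Theorem 2.1(b) is a linear bandit bound in the monomial features; see Bubeck et al. (2012). Bubeck and Eldan (2016) first obtained $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret for convex bandits. The exponent $5/2$ is due to Lattimore (2020), and Bakhtiari et al. (2026) obtain $3/2$. The averaging over segments in Proposition 3.1 adapts an idea of Brudnyi and Ganzburg (1973).

**Lower bounds.** The closest earlier result is by Han, Wang and Chen (2021). They study adversarial selection of a fixed-size subset with a known link, and prove rates $\sqrt{N^kT}$ for $N$ items, where $k$ is the smaller of the link's degree and the subset size. The idea that degree creates hardness by concealing low-order statistics is already in their work. Their decision set is discrete, so convexity gives no exemption. Our results treat arbitrary families on convex domains and show that convexity is the only exemption. They also give the exponent $(k+1)/2$ and the exponential threshold.

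Huang et al. (2021) and Rajaraman et al. (2024) study stochastic polynomial and ridge bandits. Exponential lower bounds for particular nonconvex classes appear in Nemirovski and Yudin (1983) and Dong et al. (2021).

**Tools.** Planting a parity and bounding the information in a short message follow work on statistical queries and communication (Kearns, 1998; Steinhardt et al., 2016). We combine this with the hypercontractive argument of Kahn, Kalai and Linial (1988). Truncated likelihood ratios for adaptive queries were used by Simchowitz et al. (2018). Proposition 3.2 uses Ingham's (1934) cutoffs and a dilation average in the spirit of Calderón's (1964) reproducing formula. The exceptional role of polynomials parallels the approximation theorem of Leshno et al. (1993).

## 6 Discussion

Any further tractable class of continuous adversarial bandit problems must exploit a particular domain, a preferred norm or coordinate system, or a restriction on the adversary. The supremum over domains is essential: on a simplex, for instance, concave losses reduce to a finite-armed bandit. Classifying families on a fixed domain such as the Euclidean ball remains open.

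We have also not determined the exact rates within the convex row, or the exponential threshold for quasianalytic families that are not equicontinuous.

## A Technical Tools

### A.1 Results from Prior Work

**Regret bound** (Foster et al., 2022, Theorem 2.1). For finite $\Pi$, losses in $[0,1]$ and any $\gamma>0$, some learner satisfies
$$\mathbb E\,\mathrm{Reg}\le T\,\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))+16\gamma\log(|\Pi|T)+1\tag{1}$$
against all adaptive adversaries. Their Examples 4.2 and 4.3 bound the DEC by $O(D/\gamma)$ for linear losses in dimension $D$, and by $O(d^4\gamma^{-1}\mathrm{polylog}(d,\mathrm{diam}\,K,\gamma))$ for $1$-Lipschitz convex losses. We also use that the means of two laws on $[0,1]$ differ by at most their Hellinger distance.

**Beurling's theorem** (Beurling, 1961; see Borichev et al., 2004). Let $H$ be continuous on a compact interval. Let $E_m$ be its uniform distance to the polynomials of degree at most $m$. If $H$ vanishes on a subinterval and $\sum_{m\ge1}m^{-2}\log^+(1/E_m)=\infty$, then $H\equiv0$.

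**Hypercontractivity** (Bonami, 1970). For a real function $q$ on a discrete cube and $1\le p\le2$, its Fourier coefficients satisfy $\sum_S(p-1)^{|S|}\hat q(S)^2\le\|q\|_p^2$.

**Concentration** (Ledoux, 2001). An $L$-Lipschitz function on a product of unit spheres $S^{n-1}$, $n\ge3$, exceeds its mean by $u$ with probability at most $e^{-cnu^2/L^2}$, for an absolute constant $c$.

### A.2 Basic Lemmas

**Lemma A.1 (Mixtures).** *For every learner and every $F\in\overline{\mathcal F}(K)$, the learner's worst-case expected regret is at least $\mathbb E\sum_t(F(x_t)-\min F)$, computed with feedback $\mathrm{Ber}(F(x_t))$.*

**Proof.** If $F$ is a finite mixture, draw $f_t$ independently from the mixing law and return $\mathrm{Ber}(f_t(x_t))$. Use $\mathbb E\min\le\min\mathbb E$. The general case follows by continuity, since changing $F$ uniformly by $\eta$ changes the law of the history by at most $T\eta$ in total variation. ∎

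**Lemma A.2 (Witnesses).** *If $\mathcal F$ is nonconvex, there are $\kappa>0$ and a smooth $\psi\in\overline{\mathcal F}(I)$ with $\psi''\le-2\kappa$ and $\kappa\le\psi\le1-\kappa$. If $\mathcal F$ has degree at least $k\ge1$, there is a smooth $g\in\overline{\mathcal F}(I)$ with $g^{(k)}$ nowhere zero.*

*Each has the form $t\mapsto\mathbb E f(p+tu+Y)$, where $f$ is a member of $\mathcal F$ and $Y$ has a bounded, compactly supported density.*

**Proof.** Take a member $f$ and work in the affine hull of its domain. Let $f_\eta$ be its mollification at radius $\eta$, defined at points farther than $\eta$ from the boundary. The restriction of $f_\eta$ to a segment has the stated form and belongs to $\overline{\mathcal F}(I)$. Also, $f_\eta\to f$ locally uniformly in the interior.

If $f$ is nonconvex, so is some $f_\eta$. It therefore has a negative second derivative along a short segment. Shrinking the segment and decreasing $\kappa$ gives the range condition.

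If all $k$-th directional derivatives of all $f_\eta$ vanish, then polarization shows that each $f_\eta$ is a polynomial of degree less than $k$. The same then holds for $f$. Otherwise a short segment gives $g$. ∎

**Lemma A.3 (Nets).** *If $\dim K\le d$ and $\eta\in(0,1]$, there is $\Pi\subset K$ of size at most $(3d/\eta)^d$ that meets $(1-\eta)x+\eta K$ for every $x\in K$.*

**Proof.** Work in the affine hull. By John's theorem, we may assume that $K$ contains the unit ball and lies in the concentric ball of radius $d$. A maximal $\eta$-separated subset of $K$ has the stated size. The set $(1-\eta)x+\eta K$ contains the $\eta$-ball around $(1-\eta)x\in K$, so it meets this subset. ∎

## B Structural Results

### B.1 Proof of Proposition 3.1

Let $F,\bar F\in\overline{\mathcal F}(K)$ differ by at least $\varepsilon$ at some $x$. With $y$ uniform on $K$, put
$$h(t)=\mathbb E_y(F-\bar F)\big((1-t)y+tx\big).$$
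This is a difference of members of $\overline{\mathcal F}([0,1])$, and $|h(1)|\ge\varepsilon$. So $|h(t)|\ge\omega$ for some $t\le\delta$. Relative to the uniform law, the point $(1-t)y+tx$ has density at most $(1-\delta)^{-d}\le e^{2\delta d}$. Hence
$$\mathbb E_y|F(y)-\bar F(y)|\ge e^{-2\delta d}\omega.\tag{2}$$

Given a reference model with mean $\bar F$, play $\star$ with probability $\varepsilon$ and an optimal decision for $\bar F$ otherwise. If $\|F-\bar F\|_\infty<\varepsilon$, the regret under $F$ is at most $3\varepsilon$. Otherwise the regret is at most $1$, while (2) shows that the expected squared Hellinger distance is at least $\varepsilon e^{-4\delta d}\omega^2=1/\gamma$. ∎

### B.2 Proof of Proposition 3.2

After an affine change of variable, there are $f_\pm\in\overline{\mathcal F}(I)$ whose difference $h=f_+-f_-$ vanishes on $[-1,0]$ but not identically on $[0,1/4]$. Set $\ell=1/100$ and $J=[-\ell,\ell]$. For a bounded function $w$ supported on $[0,1]\times[-1/3,1/3]$, define
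$$\mathcal Tw(t)=\iint h(at+b)\,w(a,b)\,da\,db,\qquad t\in J.$$
We show that $\mathcal T$, with small weights, represents every sufficiently smooth function up to a polynomial. We then use it to cancel a smooth positive mixture of $f_+$ and $f_-$.

**A space of smooth functions.** Let $H(t)=\int_0^t(t-u)h(u)\,du$, so that $H''=h$. Let $E_m\in(0,1]$ be its degree-$m$ approximation error on $[-1/4,1/4]$. Define
$$W(\xi)=(1+|\xi|)/E_{\lceil2|\xi|\rceil}.$$
This is at least $1$ and increases with $|\xi|$. Beurling's theorem gives $\int_1^\infty\xi^{-2}\log W(\xi)\,d\xi<\infty$, and hence $\log W(\xi)=o(|\xi|)$.

Let $\mathcal A$ consist of the functions $\varphi(t)=\int e^{i\xi t}\beta(d\xi)$, with $\beta$ a complex measure, for which $\|\varphi\|_{\mathcal A}=\int W\,d|\beta|$ is finite. We normalize Fourier transforms by $\varphi(t)=\int\hat\varphi(\xi)e^{i\xi t}d\xi$.

For every $\rho>0$, there is an even probability density $\sigma_\rho$ supported on $[-\rho,\rho]$ such that
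$$\int W(2\xi)^2\,\big|\widehat{u*\sigma_\rho}(\xi)\big|\,d\xi\le C_\rho\|u\|_1\qquad\text{for all }u\in L^1.\tag{3}$$
To construct it, let $V(\xi)=(1+\xi^2)W(2\xi)^2$ and $n_j=\lceil\log V(2^{j+1})\rceil$, so that $\sum_jn_j2^{-j}<\infty$. For each $j\ge j_0$, take $n_j$ independent variables uniform on $[-e2^{-j},e2^{-j}]$, and add them all. For large $j_0$, the sum lies in $[-\rho,\rho]$. Its characteristic function has modulus at most $e^{-n_j}\le1/V(\xi)$ when $2^j\le|\xi|\le2^{j+1}$ and $j\ge j_0$. This proves (3).

**Claim.** For every $\eta>0$ there is $r$ such that, for all real $\lambda$,
$$e^{i\lambda t}=\mathcal Tw_\lambda(t)+P_\lambda(t)+e_\lambda(t)\qquad(t\in J).\tag{4}$$
Here $\|w_\lambda\|_\infty\le\eta W(\lambda)$ and $\|e_\lambda\|_{\mathcal A}\le1/2$. The polynomials $P_\lambda$ have degree at most $r$ and uniformly bounded coefficients.

**High frequencies.** Let $\lambda$ be large and positive; negative $\lambda$ follows by conjugation. Put $m=\lceil2\lambda\rceil$. By duality, there is a real measure $\nu$ on $[-1/4,1/4]$ that annihilates polynomials of degree at most $m$, with $\int H\,d\nu=1$ and total variation $1/E_m$.

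Fix a compactly supported real $C^2$ function $\widetilde H$ equal to $H$ on $[-1/2,1/2]$. By Plancherel, its Fourier transform is integrable against $1+|\xi|$. Let $\theta=\mathbf 1_{2J}*\sigma_\ell$, which equals $1$ on $J$ and vanishes outside $3J$. Define
$$G(t)=\int\widetilde H(t+u)\,\nu(du),\qquad\phi(t)=\theta(t)e^{i\lambda t},$$
$$S(t)=\int_0^1\!\!\int G'\big(a(t-t')\big)\phi(t')\,dt'\,da.$$

The function $N(u)=\nu((-\infty,u])$ is supported on $[-1/4,1/4]$. Integration by parts gives $G'(\tau)=-\int h(\tau+u)N(u)\,du$ for $|\tau|\le4\ell$. Therefore $S=\mathcal Tw$ on $J$, where
$$w(a,b)=-\int N(b+at')\phi(t')\,dt'.$$
This weight has the required support, and $|w|\le1/E_m$.

Next, substitute the Fourier representation of $G'$ and change variables from $a$ to $\xi=a\zeta$. This gives $\hat S=Q\hat\phi$, where
$$Q(\xi)=2\pi i\int_\xi^\infty\hat G(\zeta)\,d\zeta\quad(\xi>0),\qquad Q(\xi)=-2\pi i\int_{-\infty}^\xi\hat G(\zeta)\,d\zeta\quad(\xi<0).$$
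The multiplier has three properties.

- Since $G$ is real and $G(0)=1$, the limit $Q_+=Q(0+)$ satisfies $|Q_+|\ge\pi$.
- Everywhere, $|Q|\le C/E_m$.
- For $0<\xi\le m$, $|Q(\xi)-Q_+|\le C(e/4)^m/E_m$. Indeed, subtracting the Taylor polynomial of $e^{i\zeta u}$ gives $|\int e^{i\zeta u}\nu(du)|\le(e/4)^m/E_m$ for $|\zeta|\le m$.

Take $w_\lambda=w/Q_+$, $P_\lambda=0$ and $e_\lambda=\phi-S/Q_+$. Then $\hat e_\lambda(\xi)=(1-Q(\xi)/Q_+)\hat\theta(\xi-\lambda)$. Splitting according to whether $|\xi-\lambda|<\lambda$, and using $1/E_m\le W(\lambda)$, gives
$$\|e_\lambda\|_{\mathcal A}\le C(e/4)^mW(2\lambda)^2+C\int_{|\zeta|\ge\lambda}W(2\zeta)^2|\hat\theta(\zeta)|\,d\zeta.$$
Both terms tend to zero, by $\log W(\xi)=o(|\xi|)$ and (3). Also, $\|w_\lambda\|_\infty\le W(\lambda)/(1+\lambda)$. So (4) holds for all $|\lambda|$ above some $\lambda_0$.

**Low frequencies.** For $|\lambda|\le\lambda_0$, let $\sigma=\sigma_{\min\{\ell,1/\lambda_0\}}$. Then $c_\lambda=\int e^{-i\lambda y}\sigma(y)\,dy\ge1/2$. Let $U_\lambda$ be the degree-$r$ Taylor polynomial of $e^{i\lambda t}$. Identity (4) holds with
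$$w_\lambda=0,\qquad P_\lambda=\frac{U_\lambda*\sigma}{c_\lambda},\qquad e_\lambda=\frac{\big((e^{i\lambda\cdot}-U_\lambda)\mathbf 1_{2J}\big)*\sigma}{c_\lambda}.$$
By (3), $\|e_\lambda\|_{\mathcal A}\le1/2$ uniformly once $r$ is large. This proves the claim. All the choices made are measurable in $\lambda$.

**Iteration.** Given $\varphi\in\mathcal A$, integrate (4) against its spectral measure. The resulting weight is bounded by $\eta\|\varphi\|_{\mathcal A}$, and the remainder has norm at most $\|\varphi\|_{\mathcal A}/2$. Repeat with the remainder and sum the geometric series. We obtain
$$\varphi=\mathcal Tw+P\ \text{ on }J,\qquad\|w\|_\infty\le2\eta\|\varphi\|_{\mathcal A},\qquad\deg P\le r.\tag{5}$$
If $\varphi$ is real, we may take real parts.

**Positivity.** Let $\mu=\mathbf 1_{[-1/2,1/2]}*\sigma_\ell$, a probability density equal to $1$ on $[-1/3,1/3]$. Extend $f_\pm$ by zero and define
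$$R(t)=\int_0^1\!\!\int\tfrac12(f_++f_-)(at+b)\,\mu(b)\,db\,da,\qquad z=\mathbf 1_{[3\ell/4,5\ell/4]}*\sigma_{\ell/4}.$$
Both lie in $\mathcal A$, by (3) and because dilation by $a\in[0,1]$ does not increase the norm. Apply (5) to $R+z$, with $\eta$ small enough that $|w|\le1/2$. On $J$,
$$P(t)-z(t)=\int_0^1\!\!\int\Big[\big(\tfrac{\mu(b)}2-w(a,b)\big)f_+(at+b)+\big(\tfrac{\mu(b)}2+w(a,b)\big)f_-(at+b)\Big]db\,da.$$
The weights are nonnegative and have total mass one, and all arguments in their support lie in $I$. Hence $P-z\in\overline{\mathcal F}(J)$. Finally, $z$ vanishes for $t\le\ell/2$ and $z(\ell)=1$. Rescale $J$ to $I$. ∎

## C Proofs for Main Results

Throughout, $\psi$, $\kappa$ and $g$ are supplied by Lemma A.2.

### C.1 Proof of Theorem 2.1

(a) Put $K$ in John's position and restrict play to $(1-1/T)K$. This costs at most $1$ in total regret and makes every convex loss $T$-Lipschitz. After rescaling, apply the convex DEC bound to Bernoulli models with means $1/4+f/2$. Their squared Hellinger distances are $O((f-\bar f)^2)$. So for each convex $\bar f$ there is $p$ such that, for all convex $f$,
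$$\mathbb E_p\big[f-\min f-\gamma(f-\bar f)^2\big]\le\widetilde O(d^4/\gamma).$$
For $\gamma\le T$, rounding $p$ to a $T^{-3}$-net changes the left side by $O(1/T)$. The net has log-cardinality $O(d\log(dT))$. Apply (1) with $\gamma=d^{3/2}\sqrt T$. If this exceeds $T$, the claim is trivial.

(b) Use Lemma A.3 with $\eta=1/T$. Markov's inequality for polynomials on a segment shows that discretization costs at most $k^2$ in total. The losses are linear in $\binom{d+k}{k}$ monomials. Apply (1) and optimize $\gamma$.

(c) By Arzelà–Ascoli, $\overline{\mathcal F}([0,1])$ is compact. Quasianalyticity then gives $\omega>0$. Equicontinuity provides $\eta=\eta(\varepsilon)$, independent of $K$, for which the net of Lemma A.3 costs at most $\varepsilon$ per round. Add $\star$ and combine (1) with Proposition 3.1. The resulting bound implies $\limsup_d d^{-1}\log T(d,5\varepsilon)\le4\delta$ for every $\delta$. ∎

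### C.2 Proof of Theorem 2.2

**The instances.** Let $n=\lfloor d/k\rfloor+1$ and $K=\Delta_n^k$. Identify its $N=n^k$ vertices with $v\in[n]^k$. For uniform signs $s\in\{\pm1\}^{k\times n}$, put
$$\tau(s,x)=\frac1k\sum_j\langle s_j,x_j\rangle,\qquad\Gamma=\mathbb E\Big[g(\tau(s,v))\prod_js_{j,v_j}\Big].$$
The number $\Gamma$ does not depend on $v$. It equals $k^{-k}\,\mathbb E g^{(k)}(k^{-1}\sum_ju_j)$ for independent uniform $u_j\in I$, so it is nonzero. Take $d$ large enough that $N\ge4/\Gamma^2$.

Set $\chi_v(s)=\mathrm{sign}(\Gamma)\prod_js_{j,v_j}$, and define
$$\Psi(x)=\frac1k\sum_j\mathbb E\psi(\langle s_j,x_j\rangle),\qquad G(x)=\mathbb Eg(\tau(s,x)),\qquad G_v(x)=\mathbb E[\chi_v(s)g(\tau(s,x))].$$

Let $\Lambda$ be the Lipschitz constant of $g$, let $\alpha=\kappa/(\kappa+\Lambda)$, and let $\beta\in(0,1/2]$. In each round, adversary $v$ independently draws $s$ with density $1-\beta\chi_v$. With probability $\alpha$, it plays $x\mapsto f(p+\tau(s,x)u+Y)$, using the representation of $g$ in Lemma A.2. Otherwise it plays a loss with mean $\Psi$, using the representation of $\psi$ and fresh randomness. The mean loss is
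$$F_v=F_0-\alpha\beta G_v,\qquad F_0=(1-\alpha)\Psi+\alpha G.$$
The reference adversary draws $s$ uniformly. Write $\mathbb P_v$ and $\mathbb P_0$ for the resulting laws of the history.

**Every vertex minimizes $F_0$.** Both $\Psi$ and $G$ are constant on the vertices. Given $x$, draw a vertex $V$ with $V_j\sim x_j$. Conditionally on $s$, the sign $s_{j,V_j}$ has mean $m_j=\langle s_j,x_j\rangle$. Its variance and its mean absolute deviation both equal $1-m_j^2$. With $q=k^{-1}\sum_j\mathbb E(1-m_j^2)$, strong concavity and the Lipschitz bound give
$$\Psi(x)\ge\Psi(v)+\kappa q,\qquad G(x)\ge G(v)-\Lambda q.$$
Thus $F_0(x)\ge F_0(v)$. Since $G_v(v)=|\Gamma|$,
$$F_v(x)-\min F_v\ge\alpha\beta\big(|\Gamma|-|G_v(x)|\big).\tag{6}$$

Call $x$ *good for $v$* if $|G_v(x)|>|\Gamma|/2$. Bessel's inequality gives $\sum_vG_v(x)^2\le1/4$. So each $x$ is good for at most $1/\Gamma^2\le N/4$ vertices.

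**Information in one round.** Fix the history and the learner's query. Reveal $Z$, consisting of the branch chosen by the adversary, the argument at which the underlying function $f$ is evaluated, and the $B$ bits. This determines the learner's feedback.

Given $s$, the argument has a uniformly bounded density on a fixed bounded set. Hence the conditional density of $Z$ satisfies
$$\int\max_sp(z\mid s)\,dz\le C2^B\le2^{B'},\qquad B'=C'B\ge1,$$
where the integral includes summation over the discrete components.

Under the reference law, let $q_z(s)=p(z\mid s)/p(z)$, $R(z)=\max_sq_z(s)$ and $m_v(z)=\mathbb E_0[\chi_v\mid Z=z]$. Then $q_z$ has mean one and $\mathbb E_0R\le2^{B'}$. Hypercontractivity with exponent $1+1/B'$, followed by Jensen's inequality, gives
$$\sum_v\mathbb E_0m_v^2\le(B')^k\,\mathbb E_0\|q_Z\|_{1+1/B'}^2\le(B')^k\,\mathbb E_0R^{2/(B'+1)}\le4(B')^k.$$

The likelihood ratio of $Z$ under adversary $v$ is $1-\beta m_v(Z)$. We have $\mathbb E_0m_v=0$, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. The chain rule therefore yields
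$$\frac1N\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{4\beta^2(B')^kT}{N}.$$

**Completing the proof.** Choose $\beta=\min\{1/2,\sqrt{N/(32(B')^kT)}\}$. By Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_v$ is at most $1/4$. Thus, for some $v$, the expected fraction of decisions that are good for $v$ is at most $1/2$ under $\mathbb P_v$. By (6), the expected regret is at least $\alpha\beta|\Gamma|T/4$. ∎

### C.3 Proof of Theorem 2.3

Let $n=\lfloor d/k\rfloor$, $D=n^k$ and $\mathbb S=(S^{n-1})^k$. On the product of unit balls, define $\phi(x)=x_1\otimes\dots\otimes x_k\in\mathbb R^D$.

**The hull contains all small multilinear perturbations.** Draw $u$ uniformly from $\mathbb S$. For $|w|\le1$, consider the mixture
$$\frac{1-\alpha}k\sum_j\mathbb E\psi(\langle u_j,x_j\rangle)+\alpha\,\mathbb E\Big[(1+\langle w,\phi(u)\rangle)\,g\Big(\frac1k\sum_j\langle u_j,x_j\rangle\Big)\Big].$$
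Its Hessian is at most $\big(-\frac{2\kappa(1-\alpha)}{kn}+\frac{2\alpha\|g''\|_\infty}{k^2n}\big)\mathrm{Id}$. For a small constant $\alpha\le1/2$, the mixture is therefore concave, with values in $[\kappa/2,1-\kappa/2]$.

The polynomial $g$ has degree exactly $k$, and $\phi(u)$ is odd in each $u_j$. Only the monomial containing every block once contributes to the term involving $w$. That term equals $\alpha g^{(k)}(kn)^{-k}\langle w,\phi(x)\rangle$.

Consequently, whenever $|\theta|\le c_0/D$,
$$F_\theta=F_0-\langle\theta,\phi\rangle$$
is a concave member of the hull with the stated range. By rotational symmetry, $F_0$ is constant on $\mathbb S$.

**The domain.** Set $\rho=1/200$. For a small constant $c_1$ and large $n$, there are $N=\lceil e^{c_1n}\rceil$ points $x^i\in\mathbb S$ whose features $\phi_i=\phi(x^i)$ satisfy:

(i) $|\langle\phi_i,\phi_j\rangle|\le1/4$ for $i\ne j$.

(ii) If $Q\in\mathbb R^{D\times D}$ has $\|Q\|_{\rm op}\le1$ and $\|Q\|_F^2\le\rho D/16$, then $|Q\phi_i|^2>\rho$ for fewer than $D^2$ indices $i$.

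To see this, draw the points independently and uniformly. Concentration and a union bound give (i).

For (ii), the function $|Q\phi(x)|$ is $\sqrt k$-Lipschitz. Its mean is at most $\sqrt\rho/4$, since $\mathbb E\phi\phi^\top=\mathrm{Id}/D$. For small $c_1$, it exceeds $\sqrt\rho/2$ with probability at most $1/N$. The probability that it does so at $D^2$ of the points is at most $1/(D^2)!$. A union bound over an operator-norm $\sqrt\rho/2$-net of the admissible matrices, of size $C^{D^2}$, proves (ii).

Let $K$ be the convex hull of these points.

**A Gaussian experiment.** Put
$$\sigma^2=\frac{\kappa^2}{16\log T},\qquad s^2=\frac{\rho D\sigma^2}{16T},\qquad\Delta=10s\sqrt{\log N}.$$
Draw $i^\star$ uniformly, and let $\theta=\Delta\phi_{i^\star}+sZ$ with $Z$ standard Gaussian. In round $t$, observe $y_t\sim\mathcal N(F_\theta(x_t),\sigma^2)$. Pass to the learner a Bernoulli variable whose mean is $y_t$ clipped to $[0,1]$.

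At the end, choose a uniform round, write its decision as a convex combination of the $x^i$, and sample $\hat\imath$ from the coefficients. We include all auxiliary randomness in the initial history. We now show that $\hat\imath\ne i^\star$ with high probability.

Let $\mathbb P_i$ be the law given $i^\star=i$, and let $\mathbb P_0$ be the law when $\theta=sZ$. Under $\mathbb P_0$, the posterior after $t$ rounds is $\mathcal N(m_t,s^2(\mathrm{Id}-M_t))$, where
$$M_t=\mathrm{Id}-\Big(\mathrm{Id}+\frac{s^2}{\sigma^2}\sum_{t'\le t}\phi(x_{t'})\phi(x_{t'})^\top\Big)^{-1}.$$
These matrices are increasing, with $0\preceq M_t\preceq\mathrm{Id}$ and $\mathrm{tr}M_T\le\rho D/16$. Put $r_t(i)=\phi_i^\top M_t\phi_i$.

Integrating the ratio of the priors against this posterior gives the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$:
$$L_t(i)=\exp\Big(\frac{\Delta}{s^2}\langle m_t,\phi_i\rangle-\frac{\Delta^2}{2s^2}r_t(i)\Big).$$
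Replacing $\Delta$ by $2\Delta$ shows that $L_t(i)^2e^{-\Delta^2r_t(i)/s^2}$ is a $\mathbb P_0$-martingale with mean one.

Let $\tau_i$ be the last $t\le T$ with $r_t(i)\le\rho$. This is a stopping time, because $r_{t+1}(i)$ is known at time $t$. Hence
$$\mathbb E_0L_{\tau_i}(i)^2\le e^{\Delta^2\rho/s^2}=N^{1/2}.$$
The event $A_i=\{\tau_i<T\}\cup\{\hat\imath=i\}$ is determined at time $\tau_i$. By (ii) with $Q=M_T^{1/2}$, at most $D^2$ of these events occur. Cauchy–Schwarz gives
$$\mathbb P(\hat\imath=i^\star)\le\frac1N\sum_i\mathbb E_0\big[L_{\tau_i}(i)\mathbf 1_{A_i}\big]\le DN^{-1/4}=o(1).$$

**Completing the proof.** For large $n$, with probability at least $1/2$ we have
$$\hat\imath\ne i^\star,\qquad\max_i|\langle Z,\phi_i\rangle|\le\tfrac52\sqrt{\log N},\qquad|Z|\le2\sqrt D.$$
On this event, $|\theta|=O(D/\sqrt T)\le c_0/D$, since $T\ge Cd^{4k}$. Also, by (i),
$$F_\theta(x^{\hat\imath})-F_\theta(x^{i^\star})\ge\tfrac34\Delta-\tfrac12\Delta=\tfrac14\Delta.$$
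By concavity, replacing a decision with its sampled vertex cannot increase its expected loss. So the expected regret in the experiment, restricted to $\{|\theta|\le c_0/D\}$, is at least $\Delta T/8$.

For these $\theta$, clipping changes the feedback mean by at most $e^{-\kappa^2/(8\sigma^2)}=T^{-2}$. Using exact Bernoulli feedback thus changes the expected regret by at most $1$. Lemma A.1 gives
$$\mathfrak M(d,T)\ge\Delta T/8-1\ge c\sqrt{d^{k+1}T/\log T}.\qquad∎$$

### C.4 Proof of Theorem 2.4

Take $P-z$ from Proposition 3.2, and let $r=\max\{1,\deg P\}$. On $K=[-1,1]^d$, put $\tau_v(x)=\langle v,x\rangle/d$ for $v\in\{\pm1\}^d$.

**Cancelling the polynomial.** Independently draw $l_1,\dots,l_r$ uniformly from $[d]$ and $u_1,\dots,u_r$ uniformly from $I$. Let
$$X(x)=\frac1{2r}\sum_ju_jx_{l_j},\qquad G(x)=\mathbb EP(X(x)).$$
Since $|X|\le1/2$, every realization of $P\circ X$ belongs to $\overline{\mathcal F}(K)$.

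Choose polynomials $q_0,q_1$ with $\mathbb E[q_i(u_1)u_1^p]=\mathbf 1\{p=i\}$ for $0\le p\le r$. For $1\le m\le r$, define
$$w_m=\prod_{j\le m}v_{l_j}q_1(u_j)\prod_{j>m}q_0(u_j).$$
In the expansion of $X^p$, only the monomial $u_1\cdots u_m$ survives integration against $w_m$. Thus, for $0\le p\le r$,
$$\mathbb E[w_mX^p]=\mathbf 1\{p=m\}\,m!\,(2r)^{-m}\tau_v^m.$$
It follows that $w=\sum_m(2r)^mw_m/m!$ satisfies
$$\mathbb Ew=0,\qquad\mathbb E[wP(X)]=P(\tau_v)-P(0).$$
Moreover, $|w|\le1/\beta$ for some $\beta>0$ depending only on $r$. Hence $1-\beta w$ is a probability density, and the hull contains
$$\frac{\mathbb E[(1-\beta w)P(X)]+\beta\,(P-z)(\tau_v)}{1+\beta}=\frac{G+\beta P(0)-\beta z(\tau_v)}{1+\beta}.\tag{7}$$

**Moving the minimum to the vertices.** The mixture $\Psi(x)=\frac1{2d}\sum_l(\psi(x_l)+\psi(-x_l))$ has Hessian at most $-(2\kappa/d)\mathrm{Id}$. The Hessian of $G$ is at most $(\max_I|P''|/d)\mathrm{Id}$. Mix (7) with $\Psi$, giving (7) a sufficiently small weight that is independent of $d$. This produces
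$$F_v=F_0-c'z(\tau_v)\in\overline{\mathcal F}(K),$$
where $c'>0$ is independent of $d$. The function $F_0$ does not depend on $v$, is concave, and is invariant under coordinate sign changes. So every vertex minimizes $F_0$.

**Completing the proof.** Run the learner with feedback $\mathrm{Ber}(F_0(x_t))$, and draw $v$ independently and uniformly. By Hoeffding's inequality, the probability that some $\tau_v(x_t)$ exceeds $1/2$ is at most $Te^{-d/8}\le1/2$.

Until this happens, the feedback under $F_v$ and $F_0$ has the same law, and each round has regret at least $F_0(x_t)-F_v(v)\ge c'$. Thus some $F_v$ causes expected regret at least $c'T/2$. Lemma A.1 completes the proof. ∎
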